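# Lifespan and Kemeny's Constant in Resource Consumption Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how long a network of consumers can keep a natural resource inside a sustainability window that excludes its equilibrium. We use the model and the sustainability criterion of Hale, Ruf, Manzoor and Muhammad, and we call the longest such horizon, over all initial states, the lifespan. The answer is governed by Kemeny's constant $K$ of the social network. Fix the window, the equilibrium stock and a bound on the ratios of the agents' ecological gains. For every strongly connected network, the lifespan is at most of order $K+1/\kappa$, where $\kappa$ is the aggregate gain. Under the balance condition that Hale et al. use for stability, and for almost all agent sensitivities, this order is attained up to an additive constant. For those networks the lifespan is asymptotic to $2K$, whatever the window, when $K$ is large compared with the mixing time, the regrowth time and $1/\kappa$. Horizons much longer than these three times require exponentially large initial disagreement among the agents.

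## I. Introduction

Ecological economists have argued that sustainability means reaching an expected lifespan, as opposed to lasting forever [1]. Hale, Ruf, Manzoor and Muhammad [2] turned this view into a mathematical criterion for the network model of resource consumption introduced in [3]. They call a resource sustainable over a finite horizon if its logarithmic level and the derivative of that level remain in a prescribed box. They stress that the box need not contain the equilibrium, which is one way in which their criterion differs from stability.

The horizon in [2] is supplied by the user. However, if the box excludes the equilibrium, the agents keep adjusting their consumption for as long as the resource stays in it. It is then natural to ask whether the network has a lifespan of its own, one that no choice of initial efforts can exceed, and which feature of the network sets it.

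Existing results on the model do not answer this question. Global stability is proved for leaderless networks in [4], and under a balance condition on the agents' weights in [2]. Stability forces each trajectory to leave the box, but it gives no uniform exit time, because the box does not constrain individual efforts. In the other direction, the sufficient condition for sustainability in [2] can certify only horizons shorter than the reciprocal of the sum of the agents' ecological gains. For $n$ comparable agents, this is of order $1/n$.

We show that the lifespan is governed by Kemeny's constant $K$, the mean time that a random walk on the network needs to reach a random target [5], [6]. Our constants depend on the box, the equilibrium stock and the ratios of the agents' ecological gains, but not on $n$ or on the graph. The upper bounds hold for all strongly connected networks, stable or not. The lower bounds use the balance condition of [2] and an observability condition, which we prove holds for almost all sensitivities. Theorem 1 determines the order of the lifespan, up to an additive constant. Theorem 2 identifies its leading term as $2K$ when $K$ dominates the other time scales. In particular, the lifespan of a balanced, observable society of $n$ comparable agents grows at least linearly in $n$, even if the society mixes in bounded time. To our knowledge, neither the question nor this role of Kemeny's constant has appeared before.

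The closest mathematical work concerns infinite-finite range inequalities, which locate the interval on which a weighted polynomial [7] or an exponential sum [8] has most of its mass. The range in [8] is expressed through the number of exponents. For real exponents $\mu_j>0$, the quantity $2\sum_j 1/\mu_j$ occurs, after a change of variables, in Stefánsson's bound on the extreme zero of a Müntz–Legendre polynomial [9]. Directed networks have complex exponents, and we use the nonnegativity of return probabilities to show that the same quantity is the correct threshold for them. We then transfer this threshold to the nonlinear model with estimates that are uniform in $n$.

Section II recalls the model, and Section III defines the lifespan. Section IV derives the upper bounds. Section V derives the lower bounds and states the two theorems. Section VI discusses examples and the cost of a long lifespan, and Section VII concludes. Two technical proofs are given in the Appendix.

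## II. Background and Network Model

We use the non-dimensional model of [2], [3]. A resource with stock $x>0$ is harvested by $n\ge2$ agents with efforts $y_i\in\mathbb R$, where a negative effort represents restoration. The dynamics are

$$\dot x=(1-x)x-x\sum_{i}y_i,\qquad \dot y_i=b_i\Big(\alpha_i(x-\rho_i)-\nu_i\sum_j\omega_{ij}(y_i-y_j)\Big).$$

Agent $i$ has sensitivity $b_i>0$, scarcity threshold $\rho_i>0$, and positive ecological and social weights with $\alpha_i+\nu_i=1$. The ties satisfy $\omega_{ij}\ge0$, $\omega_{ii}=0$ and $\sum_j\omega_{ij}=1$. We write

$$a_i=b_i\alpha_i,\qquad T=I-(\omega_{ij}),\qquad L=\operatorname{diag}(b_1\nu_1,\dots,b_n\nu_n)\,T,$$

and we call $a_i$ the ecological gain of agent $i$.

**Assumption 1.** The directed graph of positive ties is strongly connected. △

Under this assumption, $P_t=e^{-Lt}$ is the transition matrix of an irreducible Markov chain. Let $\pi$ be its stationary distribution and let $\Pi=\mathbf 1\pi^T$. The model has a unique equilibrium $(x_0,y_0)$, determined by

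$$x_0=\frac{\sum_i\pi_ia_i\rho_i}{\sum_i\pi_ia_i},\qquad (Ly_0)_i=a_i(x_0-\rho_i),\qquad \mathbf 1^Ty_0=1-x_0.$$

With $v=\ln(x/x_0)$, $w=y-y_0$ and $u=x-x_0=x_0(e^v-1)$, the dynamics become

$$\dot v=-u-\mathbf 1^Tw,\qquad \dot w=au-Lw. \tag{1}$$

The second equation is linear, so a solution can be continued for as long as $v$ stays bounded. We define the aggregate gain and the heterogeneity by

$$\kappa=n\,\pi^Ta,\qquad r=\frac{\max_i a_i}{\min_i a_i}.$$

Our lower bounds use the hypothesis under which [2] proves stability.

**Definition 1.** Let $\theta_i=\nu_i/\alpha_i$. The network is *balanced* if $\theta_i\ge\sum_j\omega_{ji}\theta_j$ for every $i$. △

Summing over $i$ shows that all of these inequalities are equalities. Hence $\theta^TT=0$ and $\pi_i$ is proportional to $1/a_i$. Put $\langle z,z'\rangle=\sum_i z_iz_i'/a_i$ and $\bar a=(\kappa/n)\mathbf 1$. In a balanced network, every $z\in\mathbb R^n$ satisfies

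$$\begin{gathered}\langle a,z\rangle=\mathbf 1^Tz,\qquad \langle\bar a,a\rangle=\langle\bar a,\bar a\rangle=\kappa,\qquad \langle\bar a,Lz\rangle=0,\\ \langle z,Lz\rangle=\tfrac12\sum_{i,j}\theta_i\omega_{ij}(z_i-z_j)^2\ge0.\end{gathered} \tag{2}$$

## III. Formalizing Lifespan

Following [2], fix a window $S=[v_{min},v_{max}]\times[d_{min},d_{max}]$. A trajectory is *sustainable over* $[0,H]$ if $(v(t),\dot v(t))\in S$ for all $t\in[0,H]$.

**Assumption 2.** We have $v_{min}<v_{max}$, $\;0\notin[v_{min},v_{max}]$, and $d_{min}<0<d_{max}$. △

For example, a regulator may want the stock to stay above the level at which the agents would settle. Assumptions 1 and 2 are in force throughout.

**Definition 2.** The *lifespan* $t^*$ is the supremum of the $H\ge0$ for which some solution of (1) is sustainable over $[0,H]$. △

We compare the lifespan with two time scales. Let $\lambda_2,\dots,\lambda_n$ be the nonzero eigenvalues of $L$, counted with multiplicity. Let $m_{ij}$ be the mean time that the chain needs to reach $j$ from $i$, with $m_{ii}=0$. The first time scale is *Kemeny's constant*

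$$K=\sum_{j=2}^n\frac1{\lambda_j}=\sum_j\pi_jm_{ij},$$

where the last sum does not depend on $i$ [10, Ch. 2].

For the second, let $\Delta(t)$ be the largest absolute row sum of $P_t-\Pi$, and let $t_{mix}$ be the first time at which $\Delta(t)\le1/4$. We set

$$\tau=\max\{t_{mix},\,1,\,1/\kappa\},\qquad N=2+K/\tau,\qquad W=\tau N^{1/3}(\ln N)^{2/3}.$$

Thus $\tau$ is the largest of the social mixing time, the regrowth time of the resource and the aggregate reaction time. The quantity $W$ will be our error term, and $W/K\to0$ as $K/\tau\to\infty$. The function $\Delta$ is nonincreasing, submultiplicative and at most $2$. Therefore

$$\Delta(j\tau)\le4^{-j}\ \ (j=1,2,\dots),\qquad \Delta(t)\le8e^{-t/\tau},\qquad \int_0^\infty\Delta\le3\tau. \tag{3}$$

Below, $c$ and $C$ denote positive constants that depend only on $S$, $x_0$ and an upper bound for $r$. Their values may change from line to line.

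## IV. Limiting the Lifespan

The initial efforts influence total consumption through a sum of exponentials. To keep the resource in $S$, this sum must cancel the steady drift in the agents' efforts. This section shows that it can do so only for a limited time.

### A. Preliminaries

Solving the second equation in (1) gives

$$\mathbf 1^Tw=f+k*u,\qquad f(t)=\mathbf 1^TP_tw(0),\qquad k(t)=\mathbf 1^TP_ta, \tag{4}$$

where $(k*u)(t)=\int_0^tk(t-t')u(t')\,dt'$. Both $k(t)$ and $\kappa$ lie between $n\min_i a_i$ and $n\max_i a_i$. Together with (3), this gives

$$\kappa/r\le k(t)\le r\kappa,\qquad \int_0^\infty|k-\kappa|\le3r\kappa\tau. \tag{5}$$

While the trajectory is in $S$, the sign of $u$ is constant and

$$\underline u\le|u|\le\overline u,\qquad |\mathbf 1^Tw|=|\dot v+u|\le D, \tag{6}$$

for positive constants $\underline u,\overline u,D$ determined by $S$ and $x_0$.

For a real polynomial $p$, let $\mathcal E(p)$ be the space of real solutions of $p(d/dt)g=0$. Their Laplace transforms $\hat g$ are exactly the real, strictly proper rational functions that can be written with denominator $p$. Define

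$$q(s)=\prod_{j=2}^n(s+\lambda_j),\qquad Q(s)=s\,q(s),\qquad h(t)=\operatorname{tr}P_t-1=\sum_{j=2}^ne^{-\lambda_jt}.$$

Then $\mathcal E(Q)$ is the direct sum of the constants and $\mathcal E(q)$, and $\int_0^\infty h=K$. By the Cayley–Hamilton theorem, $f\in\mathcal E(Q)$ and $k-\kappa\in\mathcal E(q)$.

Our first lemma collects the properties of $h$ that come from its probabilistic meaning.

**Lemma 1.** The following bounds hold.

1. $\int_0^th\le2K$ for all $t\ge0$.
2. $\int_{j\tau}^{(j+1)\tau}|h|\le2N\tau\,4^{-j}$ for all integers $j\ge0$.
3. $\int_0^\infty|h|\le K+6\tau$.
4. $\operatorname{Re}\lambda_j>1/\tau$ for $j=2,\dots,n$.

*Proof:* The proof is given in the Appendix. ∎

The next lemma is an $L^2$ form of the classical Bernstein–Walsh argument for rational functions [11]. We write $\|g\|_\beta^2=\int_0^\infty e^{-2\beta t}g(t)^2\,dt$.

**Lemma 2.** Let $\beta<\gamma$, and let $p$ be a real polynomial whose zeros lie in $\operatorname{Re}s<\beta$. Suppose that

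$$|p(2\gamma-\beta+\mathrm i\xi)|\le M\,|p(\beta+\mathrm i\xi)|\quad\text{for all }\xi\in\mathbb R.$$

If $e^{(\gamma-\beta)H}\ge M$, then every $g\in\mathcal E(p)$ satisfies

$$\int_0^He^{-2\beta t}g^2\,dt\le M^2\int_0^He^{-2\gamma t}g^2\,dt.$$

*Proof:* The rational function $F(s)=\hat g(s)p(s)/p(2\gamma-s)$ is strictly proper, and its poles lie in $\operatorname{Re}s>\gamma$. It is therefore the Laplace transform of a function supported on $t\le0$. By Plancherel's theorem, its $L^2$ norm on $\operatorname{Re}s=\beta$ is at most its $L^2$ norm on $\operatorname{Re}s=\gamma$. On the first line $|\hat g|\le M|F|$, and on the second $|\hat g|=|F|$. Hence $\|g\|_\beta\le M\|g\|_\gamma$, that is,

$$\int_0^\infty\big(e^{-2\beta t}-M^2e^{-2\gamma t}\big)g^2\,dt\le0.$$

The integrand is nonnegative for $t\ge H$, so that part of the integral may be discarded. ∎

We now estimate $M$ for the two polynomials of interest. Let $\Phi(s)=q(-s)/q(s)$, and define the absolute constant $C_0=2\sum_{j\ge0}(j+1)^2e^{j+1}4^{-j}$, which exceeds $5$.

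**Lemma 3.** For $p=Q$ and $0<\beta<\gamma$, Lemma 2 applies with $M=(2\gamma/\beta)e^{4\gamma K}$. Moreover, for $0<\eta\le1/\tau$ and $\xi\in\mathbb R$,

$$2K-C_0N\tau^3(\eta^2+\xi^2)\le\frac{\ln|\Phi(-\eta+\mathrm i\xi)|}{\eta}\le2K+12\tau+C_0N\tau^3\eta^2. \tag{7}$$

*Proof:* Suppose that a real polynomial $p$ has zeros $-\mu_j$ in $\operatorname{Re}s<\beta$, and let $\beta'>\beta$. Frullani's integral gives

$$\ln\left|\frac{p(\beta'+\mathrm i\xi)}{p(\beta+\mathrm i\xi)}\right|=\int_0^\infty\frac{e^{-\beta t}-e^{-\beta't}}{t}\cos(\xi t)\sum_je^{-\mu_jt}\,dt. \tag{8}$$

For $p=Q$, the sum equals $\operatorname{tr}P_t\ge0$, so (8) is largest at $\xi=0$. For $s>0$, Lemma 1(1) gives

$$\frac{q'(s)}{q(s)}=s\int_0^\infty e^{-st}\Big(\int_0^th\Big)dt\le2K.$$

Thus $Q(2\gamma-\beta)/Q(\beta)\le(2\gamma/\beta)e^{4\gamma K}$, which is the first claim.

By Lemma 1(4), we may also take $p=q$, $\beta=-\eta$ and $\beta'=\eta$ in (8). This gives

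$$\ln|\Phi(-\eta+\mathrm i\xi)|=\int_0^\infty\frac{2\sinh\eta t}{t}\cos(\xi t)\,h(t)\,dt.$$

Lemma 1(2) implies $\int_0^\infty t^2e^{t/\tau}|h|\,dt\le C_0N\tau^3$. Since $|2t^{-1}\sinh\eta t-2\eta|\le\eta^3t^2e^{\eta t}$, the right side differs from $2\eta\int_0^\infty\cos(\xi t)h\,dt$ by at most $C_0N\tau^3\eta^3$. The upper bound in (7) now follows from Lemma 1(3). The lower bound follows from $\int_0^\infty h=K$ and $|1-\cos\xi t|\le\xi^2t^2/2$. ∎

Equation (7) says that at low frequencies $\Phi$ behaves like the pure delay $e^{-2Ks}$. This is the source of the factor $2$ in our results.

### B. Bounding the Order of $t^*$

**Lemma 4.** We have $t^*\le C(K+1/\kappa)$.

*Proof:* Consider a trajectory that is sustainable over $[0,H]$, and put $\ell=K+1/\kappa$. By (4)–(6),

$$\kappa\underline u\,t/r-D\le|f(t)|\le D+r\kappa\overline u\,t\qquad(0\le t\le H).$$

In particular, $|f(t)|\le C\kappa(\ell+t)$. We may assume that $H/\ell$ exceeds a sufficiently large constant. Then $|f|\ge c\kappa H$ on $[H/2,H]$, and $e^{H/\ell-1}\ge2e^4H/\ell$.

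Apply Lemmas 2 and 3 to $f$ with $\beta=1/H$, $\gamma=1/\ell$ and $M=2e^4H/\ell$. We obtain

$$c\kappa^2H^3\le\int_0^He^{-2t/H}f^2\,dt\le M^2\int_0^He^{-2t/\ell}f^2\,dt\le C\frac{H^2}{\ell^2}\kappa^2\ell^3.$$

Hence $H\le C\ell$. ∎

### C. Bounding the Leading Term of $t^*$

**Lemma 5.** We have $t^*\le2K+CW$.

*Proof:* Consider again a trajectory that is sustainable over $[0,H]$. This time put $\ell=(12r\overline u+4D)\tau/\underline u$ and $H'=H-\ell$. The function $g(t)=f(t+\ell)-f(t)$ belongs to $\mathcal E(q)$. For $0\le t\le H'$, equations (4)–(6) and the bound $\kappa\tau\ge1$ give

$$\Big|g(t)+\kappa\int_t^{t+\ell}u\Big|\le2D+6r\kappa\tau\overline u\le\tfrac12\kappa\ell\underline u.$$

Therefore

$$\tfrac12\kappa\ell\underline u\le|g(t)|\le\tfrac32\kappa\ell\overline u\qquad(0\le t\le H'). \tag{9}$$

Choose $\eta=\tau^{-1}(\ln N/N)^{1/3}$. Then $\eta\le1/\tau$ and

$$N\tau^3\eta^2=\frac{\ln N}{\eta}=W. \tag{10}$$

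Let $t_0=2K+12\tau+C_0W$. Since $\tau\le CW$, there is nothing to prove if $H'<t_0$. Otherwise, by (7), Lemma 2 applies to $g$ with $\beta=-\eta$, $\gamma=0$ and $M=e^{\eta t_0}$. Keeping only $[H'-\tau,H']$ on its left side and using (9), we find

$$\tau e^{2\eta(H'-\tau)}\le(3\overline u/\underline u)^2e^{2\eta t_0}H'.$$

Lemma 4 gives $H'\le CN\tau$. Thus $H'\le t_0+\tau+\ln(CN)/(2\eta)$, and (10) completes the proof. ∎

## V. Attaining the Lifespan

We now construct long sustainable trajectories. We first show that, generically, the initial efforts can produce any $f\in\mathcal E(Q)$. We then reduce the nonlinear problem to finding a nearly constant element of $\mathcal E(q)$, and finally we construct such elements.

### A. Observability

**Definition 3.** The network is *observable* if no complex eigenvector $z$ of $L$ satisfies $\mathbf 1^Tz=0$. △

By the Popov–Belevitch–Hautus test [12], this holds exactly when the matrix with rows $\mathbf 1^TL^j$, $0\le j<n$, has nonzero determinant. In that case the map $w(0)\mapsto f$ is injective. Since $\mathcal E(Q)$ has dimension $n$, the map is onto $\mathcal E(Q)$.

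**Lemma 6.** Fix the ties and the weights $\alpha_i,\nu_i$. The network is observable for all $b\in(0,\infty)^n$ outside the zero set of a nonzero polynomial.

*Proof:* The determinant above is a polynomial in $b$, so one observable choice suffices. Let $T_j$ be the leading $j\times j$ block of $T$, and let $L_j=\operatorname{diag}(b_1\nu_1,\dots,b_j\nu_j)T_j$. For $j<n$, strong connectivity implies that $I-T_j$ has spectral radius below $1$. Hence $T_j^{-1}$ exists and is nonnegative.

We choose $b_1,\dots,b_j>0$ inductively so that no eigenvector of $L_j$ has zero sum. The case $j=1$ is immediate. Given such a choice with $j<n$, first set $b_{j+1}=0$. An eigenvector of $L_{j+1}$ with nonzero eigenvalue has last entry $0$ and restricts to an eigenvector of $L_j$, so its sum is nonzero. A null vector is a multiple of the vector whose first $j$ entries are $T_j^{-1}(\omega_{1,j+1},\dots,\omega_{j,j+1})^T$ and whose last entry is $1$. This vector has positive sum. Thus the corresponding determinant for $L_{j+1}$ is nonzero, and it remains nonzero for small $b_{j+1}>0$. ∎

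Balance does not involve $b$. A balanced network is therefore both balanced and observable for almost all sensitivities.

### B. From Plateaus to Sustainable Trajectories

Let $v_*$ be the midpoint of $[v_{min},v_{max}]$. Put $x_*=x_0e^{v_*}$, $u_*=x_*-x_0$ and $\underline x=x_0e^{v_{min}}$, and define

$$\delta=\min\Big\{1,\ \frac{v_{max}-v_{min}}2,\ d_{max},\ -d_{min},\ \frac{\underline x}{10}\Big\},\qquad \delta_0=\min\Big\{1,\ \frac{\delta\underline x}{10|u_*|}\Big\}.$$

We call $g\in\mathcal E(q)$ a *plateau of length* $H$ if $g(0)\ne0$ and

$$J:=|\dot g(0)|+\int_0^H|\ddot g|\,dt\le\frac{\delta_0|g(0)|}{H}.$$

The next proof uses the quadratic form from the Lyapunov function of [2], applied to second derivatives. Working with second derivatives keeps the estimate uniform as $\kappa$ grows.

**Lemma 7.** Suppose that the network is balanced and observable. If a plateau of length $H\ge\max\{1,1/\kappa\}$ exists, then $t^*\ge H$.

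*Proof:* Scale the plateau so that $g(0)=u_*$, and let

$$f(t)=-u_*-\int_0^t\big(u_*(k-\kappa)+\kappa g\big)\,dt'.$$

Since $\dot f\in\mathcal E(q)$, we have $f\in\mathcal E(Q)$. Choose $w(0)$ that produces this $f$ in (4), and let $v(0)=v_*$. Along the resulting trajectory, define $z(t)\in\mathbb R^n$ by

$$\dot z=a(x-x_*)-Lz+\bar a(u_*-g),\qquad z(0)=0. \tag{11}$$

Since $P_t\bar a=\bar a$, we have $\mathbf 1^Tz=k*(u-u_*)+\kappa\int_0^t(u_*-g)$. Equations (1) and (4) then give

$$\dot v=-(x-x_*)-\mathbf 1^Tz. \tag{12}$$

At $t=0$, it follows that $\dot v=\ddot v=0$, $\dot z=0$ and $\ddot z=-\bar a\dot g(0)$.

Put $\zeta=\ddot x/x=\ddot v+\dot v^2$. Differentiating (11) and (12) twice gives

$$\frac{d}{dt}\ddot z=ax\zeta-L\ddot z-\bar a\ddot g,\qquad \dot\zeta=-x\zeta-\mathbf 1^T\ddot z+2\dot v(\zeta-\dot v^2).$$

Consider $U=\frac12x\zeta^2+\frac12\langle\ddot z,\ddot z\rangle$. By (2), the terms containing $\mathbf 1^T\ddot z$ cancel in its derivative, and

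$$\dot U=-x\big(x-\tfrac52\dot v\big)\zeta^2-2x\zeta\dot v^3-\langle\ddot z,L\ddot z\rangle-\ddot g\,\langle\bar a,\ddot z\rangle.$$

When $|\dot v|\le x/5$, the first two terms sum to at most $-\frac12(x\zeta)^2+2|x\zeta||\dot v|^3\le2\dot v^6$. Thus

$$\dot U\le2\dot v^6+|\ddot g|\sqrt{2\kappa U}\qquad\text{whenever }|\dot v|\le x/5. \tag{13}$$

Differentiating (11) once and pairing with $\bar a$ gives $\langle\bar a,\ddot z\rangle=\kappa(\dot x-\dot g)$. Hence

$$|\dot x-\dot g|\le\sqrt{2U/\kappa}. \tag{14}$$

Now suppose that $|\dot v|\le\delta/H$ on $[0,t_1]$ for some $t_1\le H$. On this interval the trajectory lies in $S$, and $|\dot v|\le x/5$. Let $X$ be the maximum of $\sqrt{2U/\kappa}$ on $[0,t_1]$. The value of this function at $0$ is $|\dot g(0)|$, so $|\dot g(0)|\le X$. Integrating (13) gives

$$X^2\le\dot g(0)^2+\frac{4\delta^6}{\kappa H^5}+2X\int_0^H|\ddot g|\le2XJ+\frac{4\delta^6}{H^2},$$

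where we used $\kappa H^3\ge1$. Therefore $X\le2J+2\delta^3/H$. Since $|\dot g|\le J$ on $[0,H]$, equation (14) yields

$$|\dot v|=\frac{|\dot x|}{x}\le\frac{3J+2\delta^3/H}{\underline x}\le\Big(\frac3{10}+\frac15\Big)\frac\delta H=\frac{\delta}{2H}\qquad\text{on }[0,t_1].$$

As $\dot v(0)=0$, continuity shows that $|\dot v|$ never reaches $\delta/H$ on $[0,H]$. The solution therefore exists on all of $[0,H]$ and remains in $S$. ∎

### C. Constructing Plateaus

The first construction works for every network.

**Lemma 8.** There is a plateau of length $H=\delta_0K/18$.

*Proof:* Let $\eta=1/H$, $G(s)=q(2\eta-s)/q(s)$ and $\Lambda=G(0)$. Since $\operatorname{Re}\lambda_j>0$, we have $\Lambda\ge1$. Also $G(2\eta)=1/\Lambda$, so

$$\hat\phi(s)=\frac{G(s)-1/\Lambda}{2\eta-s}$$

is the transform of some $\phi\in\mathcal E(q)$. Define $g(t)=\int_t^\infty(t'-t)\phi(t')\,dt'$. Then $g\in\mathcal E(q)$, $\ddot g=\phi$, $\dot g(0)=-\hat\phi(0)$ and $g(0)=-\hat\phi'(0)$.

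We have $0\le\hat\phi(0)\le\Lambda H/2$ and $-G'(0)=\Lambda\big(K+q'(2\eta)/q(2\eta)\big)\ge\Lambda K$. Since $H\le K$,

$$g(0)=\frac H2\big(-G'(0)-\hat\phi(0)\big)\ge\frac{\Lambda HK}4.$$

On $\operatorname{Re}s=\eta$ we have $|G|=1$, so Plancherel's theorem gives $\|\phi\|_\eta^2\le2H$. Hence $\int_0^H|\phi|\le e\sqrt H\,\|\phi\|_\eta\le4H$. It follows that

$$HJ\le\tfrac92\Lambda H^2\le18(H/K)\,g(0)=\delta_0\,g(0).$$

This is the plateau condition. ∎

The second construction reaches the threshold of Lemma 5, up to a multiple of $W$.

**Lemma 9.** There is a number $N_0$, depending only on $\delta_0$, with the following property. If $N\ge N_0$, then $H=2K-8C_0W$ is at least $\tau$ and there is a plateau of length $H$.

*Proof:* The proof is given in the Appendix. ∎

Societies that react slowly need no plateau at all.

**Lemma 10.** We have $t^*\ge c/\kappa$.

*Proof:* Choose $\delta'>0$ so small that $|x-x_*|\le\delta'$ and $|\dot v|\le2\delta'$ together imply $(v,\dot v)\in S$. Start from $v(0)=v_*$ and $w(0)=-u_*\mathbf 1/n$. Then $f\equiv-u_*$ and $\dot v=-(x-x_*)-k*u$. While $|x-x_*|\le\delta'$ and $t<\delta'/(r\kappa\overline u)$, equation (5) gives $|k*u|<\delta'$. During this time $|\dot v|\le2\delta'$, and $\dot v$ points strictly inward at $|x-x_*|=\delta'$. Thus $t^*\ge\delta'/(r\kappa\overline u)$. ∎

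### D. Overall Lifespan Bounds

We now combine the lemmas. Recall that $c$ and $C$ depend only on $S$, $x_0$ and an upper bound for $r$.

**Theorem 1.** Under Assumptions 1 and 2,

$$t^*\le C\,(K+1/\kappa).$$

If the network is also balanced and observable, then

$$t^*\ge c\,(K+1/\kappa)-1.$$

*Proof:* The upper bound is Lemma 4. Lemmas 7 and 8 give $\delta_0K/18\le\max\{t^*,1,1/\kappa\}$, and Lemma 10 gives $1/\kappa\le Ct^*$. Hence $K+1/\kappa\le C(1+t^*)$. ∎

**Theorem 2.** Under Assumptions 1 and 2, $t^*\le2K+CW$. If the network is also balanced and observable, then

$$|t^*-2K|\le C\,\tau N^{1/3}(\ln N)^{2/3},\qquad N=2+K/\tau.$$

In particular, $t^*/(2K)\to1$ along every sequence of balanced, observable networks with $S$ and $x_0$ fixed, $r$ bounded and $K/\tau\to\infty$.

*Proof:* The upper bound is Lemma 5. For $N\ge N_0$, the lower bound follows from Lemmas 7 and 9. For $N<N_0$, it holds because $2K\le2N_0\tau\le CW$. ∎

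## VI. Examples and Discussion

### A. Network Structure

Gershgorin's theorem places the eigenvalues of $L$ in the disk whose center and radius both equal $\max_ib_i\nu_i$. Every nonzero $\lambda$ in this disk satisfies $\operatorname{Re}(1/\lambda)\ge1/(2\max_ib_i\nu_i)$, so

$$K\ge\frac{n-1}{2\max_ib_i\nu_i}.$$

By Theorem 1, balanced and observable societies with bounded sensitivities and bounded heterogeneity have lifespans that grow at least linearly in $n$.

For a concrete case, take the complete graph with uniform ties, $\alpha_i=\nu_i=1/2$ and a common scarcity threshold. Let the $b_i$ lie in a fixed compact subinterval of $(0,\infty)$. This network is balanced. Every entry of $P_1$ is at least a constant times $1/n$, so $\tau=O(1)$ by Doeblin's argument.

Before it reaches $j\neq i$, the walk from $i$ visits $i$ an average of $2(n-1)/n$ times, and each vertex other than $i,j$ an average of $(n-1)/n$ times. A visit to $l$ lasts $2/b_l$ on average. Thus $K=2\sum_i1/b_i+O(1)$, and for almost all sensitivities

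$$t^*=4\sum_{i=1}^n\frac1{b_i}+O\big(n^{1/3}(\ln n)^{2/3}\big). \tag{15}$$

The agents' reaction times add up, although the society mixes in bounded time. The width of the window and its distance from the equilibrium affect only the error term.

Other regular graphs can be treated with the standard random walk estimates in [10, Ch. 5], taking generic sensitivities sufficiently close to a common value. On the two-dimensional torus, $K$ has order $n\ln n$ and $\tau$ has order $n$, so again $t^*\sim2K$. On the undirected cycle, both have order $n^2$. There Theorem 1 gives a lifespan of order $n^2$, but our results do not identify the constant.

### B. Agent Sensitivity

Multiplying all sensitivities by a common factor divides $K+1/\kappa$ by that factor. Theorem 1 thus gives a rigorous counterpart, for the lifespan, of the observation from simulations in [2] that less sensitive societies can be sustained for longer.

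Differences between the sensitivities also matter, and the observability hypothesis cannot simply be dropped. The leaderless networks of [4] satisfy $\mathbf 1^TL=0$. For them $f$ is constant and $k\equiv\kappa$, so (4) and (6) give $t^*\le2D/(\kappa\underline u)$. The complete graph above is leaderless when all $b_i$ are equal, and its lifespan is then $O(1/n)$. By (15), almost every perturbation of the sensitivities, however small, raises the lifespan to order $n$.

### C. The Cost of a Long Lifespan

This jump is possible because Definition 2 allows all initial efforts. The following bound shows how unequal those efforts must be.

**Proposition 1.** Under Assumptions 1 and 2, let a trajectory be sustainable over $[0,H]$, and put $\Omega=\max_iw_i(0)-\min_iw_i(0)$. Then

$$H\le C\tau+\tau\ln\Big(1+\frac{n\Omega}{\kappa\tau}\Big).$$

*Proof:* Take $\ell$ and $g$ from the proof of Lemma 5. We may assume that $H\ge\ell$. Since $g(t)=\mathbf 1^T(P_t-\Pi)(P_\ell-I)w(0)$, equation (3) gives $|g(t)|\le8n\Omega e^{-t/\tau}$. Comparing this with (9) at $t=H-\ell$ gives the claim. ∎

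Thus, when $K$ is much larger than $\tau$, the longest-lived trajectories begin with very large harvesting and restoration efforts that nearly cancel. For policy, the lifespan is best read as a ceiling on what a one-time reallocation of effort can achieve. To hold the resource away from its equilibrium beyond that time, one must intervene again or change the parameters of the society.

## VII. Conclusion

We have shown that every strongly connected consumption network has a finite lifespan in any sustainability window that excludes its equilibrium. For balanced, observable networks of bounded heterogeneity, this lifespan has order $K+1/\kappa$ up to an additive constant, and it is asymptotic to twice Kemeny's constant when $K/\tau\to\infty$. We have not determined whether the lower bounds hold without balance, or whether the error term in Theorem 2 is optimal.

## Appendix

Part 1 of Lemma 1 is an analogue of Lorden's renewal inequality [13]. The argument for part 3 is modeled on the comparison of separation and variation distances in [14].

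*Proof of Lemma 1:* (1) Let $Z=\int_0^\infty(P_t-\Pi)\,dt$. We use the standard identity $\pi_im_{ji}=Z_{ii}-Z_{ji}$ [10, Ch. 2]. It gives

$$\int_0^th=\operatorname{tr}(Z-P_tZ)=\sum_{i,j}\pi_iP_t(i,j)\,m_{ji}.$$

Averaging the triangle inequality $m_{ji}\le m_{jl}+m_{li}$ against $\pi_l$ gives $m_{ji}\le K+\sum_l\pi_lm_{li}$. The sum above is therefore at most $K+\sum_{l,i}\pi_l\pi_im_{li}=2K$.

(2) By part 1, $\int_0^\tau\operatorname{tr}P_t\,dt\le\tau+2K$. Since $|h|\le\operatorname{tr}P_t+1$, this settles the case $j=0$. For $j\ge1$, the identity $P_{j\tau+t}-\Pi=(P_{j\tau}-\Pi)P_t$ gives

$$|h(j\tau+t)|\le\sum_{i,l}|P_{j\tau}(i,l)-\pi_l|\,P_t(l,i).$$

The strong Markov property at the first visit to $i$ gives $\int_0^\tau P_t(l,i)\,dt\le\int_0^\tau P_t(i,i)\,dt$. Integrating over $0\le t\le\tau$ and using (3), we obtain the bound $4^{-j}(\tau+2K)\le2N\tau4^{-j}$.

(3) Put $d_{ij}=\max\{\pi_j-P_t(i,j),0\}$, so that $\sum_jd_{ij}\le\Delta(t)/2$. Then

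$$\operatorname{tr}P_{2t}\ge\sum_{i,j}(\pi_j-d_{ij})(\pi_i-d_{ji})\ge1-2\sum_{i,j}\pi_id_{ij}\ge1-\Delta(t).$$

Since also $h\ge-1$, the negative part of $h$ satisfies $h_-(2t)\le\min\{1,\Delta(t)\}$. By (3), $\int_0^\infty h_-\le8\tau/3$. Therefore $\int_0^\infty|h|=K+2\int_0^\infty h_-\le K+6\tau$.

(4) Each $e^{-\lambda_j\tau}$ is an eigenvalue of $P_\tau-\Pi$, so its modulus is at most $1/4<1/e$. ∎

We turn to the long plateau. The idea is to take a smoothed step that drops shortly before time $2K$ and to show that it is close to an element of $\mathcal E(q)$.

*Proof of Lemma 9:* The plateau condition, Lemma 1(4) and (7) are unchanged by a change of time unit, so we measure time in units of $\tau$. Then $K=N-2$. All implied constants below are absolute. Set

$$\eta=(\ln N/N)^{1/3},\qquad \sigma^2=4C_0N\eta,\qquad t_1=2K-4C_0W.$$

By (10), $\eta W=\ln N$ and $\sigma^2\eta^2=4C_0\ln N$. For large $N$ we have $1/N\le\eta\le1$, $\sigma\ge1$ and $1\le H\le t_1\le2N$.

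Let $\psi$ be the Gaussian density with mean $t_1$ and variance $\sigma^2$, and let $\chi(t)=\int_t^\infty\psi$. The function $\psi$ increases on $[0,H]$, and $(t_1-H)^2/(2\sigma^2)=2C_0\ln N$. Hence

$$\chi(0)\ge\tfrac12,\qquad |\dot\chi(0)|+\int_0^H|\ddot\chi|=\psi(H)\le N^{-2C_0}. \tag{16}$$

The two-sided Laplace transform of $\ddot\chi$ is $F(s)=-s\exp(-t_1s+\sigma^2s^2/2)$.

We regard $\Phi$ as a stable causal filter on $L^2(\mathbb R)$. It has modulus $1$ on the imaginary axis, and $\Phi=(-1)^{n-1}+\hat g_0$ for some $g_0\in\mathcal E(q)$. Let $\varphi\in L^2(\mathbb R)$ be the real input whose output is $\ddot\chi$, so that its transform is $F/\Phi$. Split $\varphi=\varphi_-+\varphi_+$ into its parts on $t<0$ and on $t>0$, and let $\varepsilon$ be the output produced by $\varphi_+$. For $t>0$,

$$\ddot\chi(t)-\varepsilon(t)=\int_{-\infty}^0g_0(t-t')\varphi_-(t')\,dt'.$$

The right side belongs to $\mathcal E(q)$, because this space is finite-dimensional and invariant under translation. It follows that the function given for $t\ge0$ by

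$$g(t)=\int_t^\infty(t'-t)(\ddot\chi-\varepsilon)(t')\,dt'=\chi(t)-\int_t^\infty(t'-t)\varepsilon(t')\,dt' \tag{17}$$

also belongs to $\mathcal E(q)$.

It remains to show that $\varepsilon$ is small. For $s=-\eta+\mathrm i\xi$, the lower bound in (7) gives

$$\begin{aligned}\Big|\frac{F(s)}{\Phi(s)}\Big|&\le|s|\exp\Big(\eta(t_1-2K)+\frac{\sigma^2}2(\eta^2-\xi^2)+\frac{\sigma^2}4(\eta^2+\xi^2)\Big)\\&=|s|\,N^{-C_0}e^{-\sigma^2\xi^2/4}.\end{aligned}$$

The function $F/\Phi$ is analytic and has Gaussian decay in the strip $-\eta\le\operatorname{Re}s\le0$. We may therefore move the inversion contour to $\operatorname{Re}s=-\eta$, and Plancherel's theorem gives $\|\varphi_+\|_{-\eta}=O(N^{-C_0})$.

The upper bound in (7), with $1/N$ in place of $\eta$, shows that $|\Phi|=O(1)$ on $\operatorname{Re}s=-1/N$. Consequently

$$\|\varepsilon\|_{-1/N}=O\big(\|\varphi_+\|_{-1/N}\big)=O(N^{-C_0}).$$

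By the Cauchy–Schwarz inequality and the bound $C_0>5$,

$$\int_0^\infty(N+t)|\varepsilon(t)|\,dt=O(N^{3/2-C_0})=O(1/N).$$

Combining this with (16) and (17), we find

$$g(0)\ge\tfrac12-O(1/N),\qquad HJ\le2N\Big(N^{-2C_0}+2\int_0^\infty|\varepsilon|\Big)=O(1/N).$$

Thus $g$ is a plateau of length $H$ once $N$ is large enough in terms of $\delta_0$. ∎
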